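# Optimization on Riemannian Manifolds via Extremum Seeking with Two Dithers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many dithers are needed by the geodesic extremum seeking loop of Taringoo, Dower, Nešić and Tan, which uses one sinusoid and one vector field for each dimension. We show that the minimal number is two on every compact connected Riemannian manifold of dimension $n\ge2$. With two dithers the unchanged loop practically stabilizes every isolated minimizer of every smooth nonnegative cost, and it follows the Riemannian gradient flow at the same speed as with $n$ dithers. One dither is never enough. The second vector field of the construction oscillates in space. If the fields must instead be fixed and smooth, we show that it suffices that they and their first Lie brackets span the tangent space, so that $\lceil2\sqrt n\,\rceil$ dithers are enough. Examples on $SO(3)$ and $SE(3)$ use two and three left invariant dithers.

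## 1. Introduction

Extremum seeking minimizes a cost that can be measured but is not known in closed form. A periodic perturbation, the dither, is added to the current estimate, and the measured cost is correlated with it [9, 14].

Taringoo, Dower, Nešić and Tan [15] carried this method to Riemannian manifolds and Lie groups by perturbing along geodesics. On an $n$ dimensional manifold their loop has $n$ dithers, each a sinusoid times one vector field of a frame. Other schemes on manifolds also probe along a family of fields that spans the tangent space [1, 2, 5, 11]. The reason is that the averaged system can only move in the span of the dither fields.

We ask whether the loop itself needs that many dithers. It does not: two suffice in every dimension (Theorem 3.3), and one does not (Theorem 3.4). The mechanism is the ripple of the state, which averaging discards as an error. In flat coordinates the construction reads

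$$\dot x=-J(x+u)\,u,\qquad u_1=a\sin t,\qquad u_{j+1}=\sqrt2\,a\sin(Nt)\sin(jx_1/a^2),\quad 1\le j<n,$$

with $a$ small and $N\ge a^{-3}$. The first dither makes $x_1$ oscillate with amplitude about $aJ$. This oscillation covers many wavelengths of the second dither field, which therefore points in all the remaining directions during each period.

The ripple is also useful when the fields are prescribed, for instance left invariant. It then supplies the directions of their Lie brackets. In general it does so with a bias that does not vanish with the amplitude (Proposition 4.4). The bias disappears when the frequencies are clustered (Theorem 4.2).

The closest earlier work concerns nonholonomic plants. Suttner [13] designs a controller that excites iterated Lie brackets. Grushkovskaya and Zuyev [6] assume the same rank condition as our Theorem 4.2. They add an $n$ dimensional auxiliary state driven by $n$ frequencies, and track it using one more frequency for each bracket. Here nothing is added to the loop of [15], and the number of frequencies falls below $n$. To our knowledge this possibility has not been considered before.

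Three ideas are borrowed. Sweeping one probing direction through the space appears in source seeking with a unicycle [16], where a separate input turns the vehicle. Realizing a positive tensor by fast spatial oscillations goes back to Nash [10]. Higher order averaging was used in [4] to study the coupling between extremum seeking channels, which is treated there as an effect to be limited.

Section 2 fixes the notation and the stability notion. Section 3 shows that the minimal number of dithers is two, and Section 4 treats prescribed fields and Lie groups. Sections 5 and 6 contain the examples. The longer proofs are in the appendices.

## 2. Preliminaries

Table 1 lists the main notation.

*Table 1. Notation.*

| Symbol | Description |
|---|---|
| $(M,g^M)$ | compact connected Riemannian manifold without boundary, of dimension $n\ge2$ |
| $\langle\cdot,\cdot\rangle$, $\lvert\cdot\rvert$, $d$ | Riemannian inner product, norm and distance |
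| $\exp_x$ | exponential map at $x$ |
| $Xf$ | derivative $df(X)$ of a function along a vector field |
| $[X,Y]$ | Lie bracket $XY-YX$ |
| $\Psi_s$ | flow of $-\operatorname{grad}J$ |
| $C$ | positive constant that may change between occurrences |

### 2.1. The extremum seeking loop

A cost is a smooth function $J:M\to\mathbb R_{\ge0}$. The loop with $k$ dithers is

$$\dot x=-J\big(\exp_xu(x,t)\big)\,u(x,t),\qquad u(x,t)=\sum_{i=1}^ka_i\sin(\omega_it)\,X_i(x).\tag{2.1}$$

In [15], $k=n$ and the $X_i$ form a frame. Taylor's formula along geodesics gives

$$J(\exp_xv)=J(x)+dJ(v)+O(|v|^2),\qquad |dJ|^2\le CJ.\tag{2.2}$$

The inequality follows by taking $v=-s\operatorname{grad}J$ with a small fixed $s>0$ and using $J\ge0$. In particular, $J>0$ wherever $dJ\ne0$.

### 2.2. Designs and practical stability

**Assumption 1.** The point $x^*$ is a local minimizer and an isolated critical point of the cost $J$.

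We do not require $J(x^*)=0$.

**Definition 2.1.** A *design* with $k$ dithers is a sequence of tunings $(a_i,\omega_i,X_i)_{i=1}^k$, the same for all costs, along which $\max|u|\to0$. The frequencies of each tuning are rationally related. The fields are smooth unless stated otherwise.

**Definition 2.2.** A design is *universal* if, for all $J$ and $x^*$ satisfying Assumption 1, there is a neighborhood $\hat U$ of $x^*$ with the following property. For every neighborhood $U$ of $x^*$ there is a neighborhood $V$ of $x^*$ such that, for all but finitely many tunings and for every initial time,

1. every solution of (2.1) starting in $V$ remains in $U$;
2. every solution starting in $\hat U$ ultimately enters and remains in $U$.

Property 2 is the conclusion of the main theorem of [15]. We verify both properties through the following criterion.

**Lemma 2.3.** *Consider a design with integer frequencies, a time $t_0$ and a finite set $Z\subset M$. Suppose that the following holds for every cost $J$ and every compact $K\subset M\setminus Z$ on which $dJ\neq0$. For all but finitely many tunings there is $c>0$, which may depend on the tuning, such that*

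$$J(x(t_0+2\pi))\le J(x(t_0))-c\quad\text{whenever }x(t_0)\in K.$$

*Then the design is universal.*

*Proof.* Choose a closed ball $B$ about $x^*$ such that $B\setminus\{x^*\}$ contains no critical point and no point of $Z$, and such that $J>J(x^*)$ there. Put $\mathcal N_r=\{x\in B:J(x)\le J(x^*)+r\}$, and fix $b>0$ with $\mathcal N_b\subset\operatorname{int}B$. Given $U$, choose $0<\delta<b/3$ with $\mathcal N_{3\delta}\subset U$. Let $K$ be the closure of $\mathcal N_b\setminus\mathcal N_\delta$.

Since $\max|u|\to0$, for late tunings a solution starting in $\mathcal N_b$ stays in $B$ for time $2\pi$, during which its cost changes by at most $\delta$. Sample the solution at the times $t_0+2\pi j$. A sample in $\mathcal N_\delta$ is followed by one in $\mathcal N_{2\delta}$. A sample in $K$ is followed by one whose cost is lower by at least $c$.

Hence samples in $\mathcal N_b$ reach $\mathcal N_{2\delta}$ and stay there, and from then on the solution lies in $\mathcal N_{3\delta}$. Take $\hat U=\mathcal N_{b/2}$ and $V=\mathcal N_\delta$. ∎

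**Remark 1.** Suppose that the $X_i$ do not span $T_pM$. Choose a short vector $e\ne0$ orthogonal to them, and a cost with $J(\exp_pv)=|v-e|^2$ near $p$. For small amplitudes, $J(\exp_pu)$ is even in $t$ and $u$ is odd. The averaged field of (2.1) therefore vanishes at $p$, for all frequencies, although $dJ(p)\ne0$.

Ruling out such equilibria of the averaged system thus requires a spanning family. This takes $n$ fields if $M$ is parallelizable. Otherwise, by Hirsch's theorem [7], the number is the least $k$ such that $M$ immerses in $\mathbb R^k$. The results below cannot be obtained by fixing the other parameters and letting the frequencies tend to infinity.

## 3. Extremum Seeking with Two Dithers

We first construct the data from which the two dither fields are built.

**Lemma 3.1.** *There exist smooth vector fields $X,E_1,\dots,E_m$ and smooth functions $\phi_1,\dots,\phi_m$ and $\beta\ge0$ such that $Z=\{\beta=0\}$ is finite and*

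$$(Xf)X+\sum_{j=1}^m(E_jf)E_j=\operatorname{grad}f\quad\text{for all smooth }f,\tag{3.1}$$

$$X\phi_j=j\beta\quad\text{on }\operatorname{supp}E_j.\tag{3.2}$$

*If the Euler characteristic of $M$ is zero, $Z$ may be taken empty.*

*Proof.* Let $h$ be a Morse function, scaled so that $X=\operatorname{grad}h$ satisfies $|X|<1$. Put $\beta=|X|^2$ and $\phi_j=jh$, which gives (3.2).

The tensor $Q=(g^M)^{-1}-X\otimes X$ is positive definite. On each set of a finite cover by charts, write $Q=\sum_ie_{\alpha i}\otimes e_{\alpha i}$ with a smooth frame $e_{\alpha i}$. Choose smooth functions $\chi_\alpha$, compactly supported in these sets, with $\sum\chi_\alpha^2=1$. Let the $E_j$ be the fields $\chi_\alpha e_{\alpha i}$. This gives (3.1).

If the Euler characteristic is zero, take instead a field with $0<|X|<1$, which exists by Hopf's theorem [8], and a cover by flow boxes of $X$. There are smooth functions $h_\alpha$ on $M$ with $Xh_\alpha=1$ on $\operatorname{supp}\chi_\alpha$. Put $\beta=1$, and put $\phi_j=jh_\alpha$ when $E_j=\chi_\alpha e_{\alpha i}$. ∎

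For $0<a\le1$ and an integer $N\ge a^{-3}$, define

$$u=a\sin(t)\,X+a\sin(Nt)\,Y_a,\qquad Y_a=\sqrt2\sum_{j=1}^m\sin(\phi_j/a^2)\,E_j.\tag{3.3}$$

The fields $Y_a$ are smooth, uniformly bounded and independent of the cost. The next lemma shows that one period of the loop performs one Riemannian gradient step.

**Lemma 3.2.** *Let $x(\cdot)$ solve (2.1), (3.3) with $x(0)=x_0\notin Z$. For every smooth function $f$,*

$$\Big|f(x(2\pi))-f(x_0)+\pi a^2\langle\operatorname{grad}J,\operatorname{grad}f\rangle(x_0)\Big|\le\frac{C\,a^{5/2}}{\sqrt{\beta(x_0)}},$$

*where $C$ does not depend on $a$, $N$ or $x_0$.*

*Proof.* See Appendix A. ∎

This yields our main result.

**Theorem 3.3.** *Consider the loop (2.1) with the two dithers (3.3).*

1. *Every sequence of these tunings with $a\to0$ is a universal design.*
2. *Let $J$ be a cost and $S>0$. Let $K$ be a compact set with $\Psi_s(K)\cap Z=\emptyset$ for $0\le s\le S$. Then there is $C$ such that, for all small $a$ and all $x(0)\in K$,*
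$$d\big(x(t),\Psi_{a^2t/2}(x(0))\big)\le C\sqrt a\qquad\text{for }0\le t\le2S/a^2.$$

*Proof.* Take $f=J$ in Lemma 3.2. On a compact set disjoint from $Z$ this gives

$$J(x(2\pi))-J(x_0)\le-\pi a^2|\operatorname{grad}J(x_0)|^2+Ca^{5/2}.$$

Lemma 2.3 then proves part 1.

For part 2, let $K'$ be a compact neighborhood of $\bigcup_{0\le s\le S}\Psi_s(K)$ that is disjoint from $Z$. Apply Lemma 3.2 to the coordinate functions of an embedding of $M$. This gives $d(x(2\pi),\Psi_{\pi a^2}(x_0))\le Ca^{5/2}$ for $x_0\in K'$.

The map $\Psi_{\pi a^2}$ has Lipschitz constant at most $1+Ca^2$. As long as $x(2\pi j)\in K'$, the errors $e_j=d(x(2\pi j),\Psi_{\pi a^2j}(x(0)))$ therefore satisfy

$$e_{j+1}\le(1+Ca^2)e_j+Ca^{5/2},\qquad e_0=0.$$

Thus $e_j\le C\sqrt a$ for $j\le S/(\pi a^2)$, and by induction these samples do stay in $K'$ when $a$ is small. Between samples both curves move by $O(a)$. ∎

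**Remark 2.** With $n$ orthonormal dither fields of amplitude $a$, the averaged system of [15] is $\dot x=-\frac{a^2}2\operatorname{grad}J$ to leading order. Part 2 gives the same flow at the same speed. The excluded initial states lie on finitely many gradient trajectories, and there are none if $Z=\emptyset$.

The price is bandwidth, since the second dither has frequency at least $a^{-3}$ and wavelength of order $a^2$. We count the dither terms in (2.1). We do not claim that the resulting signal has a narrow spectrum.

The number two cannot be lowered, however the field is tuned.

**Theorem 3.4.** *No design with one dither is universal. Hence the minimal number of dithers in a universal design is exactly two.*

*Proof.* See Appendix B. ∎

In (3.3) the second field changes with $a$. This can be avoided at the expense of smoothness and speed.

**Theorem 3.5.** *There are a fixed continuous vector field $Y$, amplitudes $a_l\to0$ and integers $N_l$ such that*

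$$u=a_l\sin(t)\,X+a_l\sin(N_lt)\,Y$$

*is a universal design. The conclusion holds for all solutions, whether or not they are unique.*

*Proof.* See Appendix C. ∎

## 4. Prescribed Dither Fields and Lie Groups

We now fix smooth fields $X_1,\dots,X_k$ and tune only the amplitudes and frequencies, as is done in [15]. All amplitudes equal $a$.

Call odd positive integers $\omega_1<\dots<\omega_k$ *nonresonant* if the sums $\omega_i+\omega_j$ with $i\le j$ and the differences $\omega_j-\omega_i$ with $i<j$ are all distinct. Let $P$ be the solution map of (2.1) from time $\pi/2$ to time $5\pi/2$. Write $h_f=(\sum_i(X_if)^2)^{1/2}$. The following lemma identifies the first term in which Lie brackets appear.

**Lemma 4.1.** *For nonresonant frequencies and every smooth function $f$,*

$$\begin{aligned}f\circ P-f={}&-\pi a^2\sum_i(X_iJ)(X_if)-\frac\pi2a^4J^2\sum_{i\ne j}\frac{(X_iX_jJ)\,([X_i,X_j]f)}{\omega_i^2}\\&+O\big(a^4(h_J+h_f)+a^5\big),\end{aligned}\tag{4.1}$$

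*with a constant that does not depend on the frequencies.*

*Proof.* See Appendix D. ∎

The second sum involves the second derivatives $X_iX_jJ$. When the weights $\omega_i^{-2}$ are equal, only their antisymmetric part survives, and that part is the first derivative $[X_i,X_j]J$. Equal frequencies are not allowed, but nearly equal ones are.

**Theorem 4.2.** *Suppose that*

$$\operatorname{span}\{X_i(x),\ [X_i,X_j](x):1\le i,j\le k\}=T_xM\quad\text{for all }x\in M.\tag{4.2}$$

*Then the tunings $\omega_i=N+3^i$ and $0<a\le N^{-3}$, with even $N\to\infty$, form a universal design.*

*Proof.* Expansion in base three shows that the frequencies are nonresonant once $2N\ge3^k$. Put $f=J$ in (4.1). We have $\omega_i^{-2}=N^{-2}+O(N^{-3})$ and

$$\sum_{i\ne j}(X_iX_jJ)([X_i,X_j]J)=\sum_{i<j}([X_i,X_j]J)^2.$$

Also $Ca^4h_J\le\frac\pi2a^2h_J^2+C'a^6$. Since $a\le N^{-3}$, it follows that

$$J\circ P-J\le-\frac{\pi a^4}{2N^2}\Big(h_J^2+J^2\sum_{i<j}([X_i,X_j]J)^2-\frac CN\Big).$$

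On a compact set where $dJ\ne0$ we have $J>0$. By (4.2), the sum of the first two terms in the parentheses has a positive minimum there. Lemma 2.3 applies with $t_0=\pi/2$ and $Z=\emptyset$. ∎

**Corollary 4.3.** *There is a universal design on $M$ with at most $\lceil2\sqrt n\,\rceil$ dithers whose fields are fixed and smooth.*

*Proof.* See Appendix E. ∎

Simply deleting dithers from a frame while keeping the frequencies fixed does not work.

**Proposition 4.4.** *Let $k<n$, and let $X_1,\dots,X_k$ be linearly independent at some point. For fixed nonresonant frequencies, no sequence of amplitudes $a\to0$ gives a universal design.*

*Proof.* See Appendix F. ∎

**Remark 3.** The proofs of Lemmas 2.3 and 4.1 and Theorem 4.2 can be carried out in a compact neighborhood of $x^*$. They use only the smoothness of $\exp$ and the expansion in (2.2). They therefore apply on any Lie group, compact or not, to the loop of [15] built on the group exponential:

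$$\dot g=-J\big(g\exp\xi(t)\big)\,g\,\xi(t),\qquad \xi(t)=a\sum_{i=1}^k\sin(\omega_it)A_i.\tag{4.3}$$

Condition (4.2) then says that the $A_i$ and the $[A_i,A_j]$ span the Lie algebra.

## 5. Example on $SO(3)$

Let $e_{ij}$ denote the matrix units. The example in [15] uses three dithers, along $e_{12}-e_{21}$, $e_{23}-e_{32}$ and $e_{13}-e_{31}$. We delete the first and keep

$$A_1=e_{23}-e_{32},\qquad A_2=e_{13}-e_{31}.$$

Since $[A_1,A_2]=e_{12}-e_{21}$, the loop (4.3) with frequencies $N+3$ and $N+9$ is universal by Theorem 4.2. By Theorem 3.4 no further dither can be removed.

Take the cost $J(g)=3-\operatorname{tr}g$ of [15]. Let $g_\theta$ be the rotation through $\theta$ about the third axis, so that the initial state used there is $g_{\pi/4}$. Conjugation by $\operatorname{diag}(1,1,-1)$ fixes $g_\theta$, preserves $J$ and reverses $A_1$ and $A_2$. Hence every $g_\theta$ is an equilibrium of the averaged system.

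The loop nevertheless descends. At $g_\theta$ we have $X_iJ=0$ and $X_2X_1J=-X_1X_2J=\sin\theta$, so (4.1) gives

$$J(P(g_\theta))-J(g_\theta)=-4\pi a^4\big(\omega_1^{-2}+\omega_2^{-2}\big)(1-\cos\theta)^2\sin^2\theta+O(a^5).$$

More generally, on $SO(r)$ the $r-1$ generators $e_{ir}-e_{ri}$ satisfy (4.2). They replace a frame of $r(r-1)/2$ fields.

## 6. Example on $SE(3)$

Identify $se(3)$ with $\mathbb R^3\times\mathbb R^3$, with bracket

$$[(\alpha,v),(\alpha',v')]=(\alpha\times\alpha',\ \alpha\times v'-\alpha'\times v).$$

Let $e_1,e_2,e_3$ be the standard basis, and take the screw motions $A_i=(e_i,e_i)$. For every cyclic permutation $(i,j,l)$ of $(1,2,3)$ we have $[A_i,A_j]=(e_l,2e_l)$. These six elements form a basis.

By Theorem 4.2 and Remark 3, the loop (4.3) with frequencies $N+3$, $N+9$ and $N+27$ is universal. It uses three dithers in place of the six in [15].

## 7. Conclusion

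The minimal number of dithers for geodesic extremum seeking is two, whatever the dimension and topology of the compact manifold. Two dithers also recover the Riemannian gradient flow at the usual speed. If the fields must be both fixed and smooth, the minimal number lies between $2$ and $\lceil2\sqrt n\,\rceil$. We have not determined its exact value in that restricted setting.

## Appendix A. Proof of Lemma 3.2

For use in Appendix C, we allow a general second field. Let $0<a\le1$, let $Y$ be continuous with $|Y|\le R$, and let

$$u=a\sin(t)X+a\sin(Nt)Y.$$

Call an integer $N\ge a^{-2}$ *admissible* if, along every geodesic of length at most $a/N$, the field $Y$ differs from its parallel transport by at most $Ra^2$. By uniform continuity every large $N$ is admissible. Since $|\nabla Y_a|\le Ca^{-2}$, every $N\ge a^{-3}$ is admissible for $Y=Y_a$, with $R$ independent of $a$.

Below, $N$ is admissible and $x(\cdot)$ is a solution on $[0,2\pi]$ with $x(0)=x_0$. Constants may depend on $J$, $R$, the data of Lemma 3.1 and the test functions. They do not depend on $a$, $N$, $x_0$, or otherwise on $Y$. Note that $|\dot x|=O(a)$, so $d(x(t),x_0)=O(a)$.

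**Lemma A.1.** *For smooth $f$ and $0\le t\le2\pi$,*

$$\begin{aligned}f(x(t))=f(x_0)-\int_0^t\Big[&a\sin s\;J\,Xf+a^2\sin^2s\;(XJ)(Xf)\\&+\frac{a^2}2(YJ)(Yf)\Big](x(s))\,ds+O(a^3).\end{aligned}\tag{A.1}$$

*Moreover,*

$$f(x(2\pi))-f(x_0)=-\pi a^2(XJ)(Xf)(x_0)-\frac{a^2}2\int_0^{2\pi}(YJ)(Yf)(x(t))\,dt+O(a^3).\tag{A.2}$$

*Proof.* By (2.2),

$$\frac d{dt}f(x(t))=-J\,uf-(uJ)(uf)+O(a^3).$$

Expanding the first two terms gives minus the integrand of (A.1), together with

$$-a\sin(Nt)\,J\,Yf-a^2\sin(Nt)\sin t\,\big[(XJ)(Yf)+(YJ)(Xf)\big]+\frac{a^2}2\cos(2Nt)\,(YJ)(Yf).$$

Each of these terms has the form $aF(t)\sin(Nt)$ or $aF(t)\cos(2Nt)$ with $F=O(1)$. On an interval of length $2\pi/N$ the state moves by $O(a/N)$, so $F$ varies by $O(a^2)$ by admissibility. Split $[0,t]$ into such intervals and one shorter interval. The integral of each term is then $O(a^3+a/N)=O(a^3)$. This proves (A.1).

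Apply (A.1) to the smooth function $G=J\,Xf$. It gives

$$G(x(t))=G(x_0)-a(1-\cos t)(J\,XG)(x_0)+O(a^2).$$

Both $\sin t$ and $\sin t\,(1-\cos t)$ have mean zero. So the first term of the integrand in (A.1) contributes $O(a^3)$ over a full period. Freezing $(XJ)(Xf)$ at $x_0$ in the second term gives (A.2). ∎

The next estimate is a version of van der Corput's lemma [12, Chapter VIII].

**Lemma A.2.** *Let $\phi$ be smooth and suppose that $c=(J\,X\phi)(x_0)\ne0$. Then*

$$\Big|\int_0^{2\pi}e^{\,i\phi(x(t))/a^2}\,dt\Big|\le C\sqrt{a/|c|}.$$

*Proof.* Put $\delta=\sqrt{a/|c|}$. We may assume $\delta\le1$. Also $a\le C\delta$, because $c$ is bounded.

By (A.1), $\phi(x(t))/a^2=\theta(t)+O(a)$, where $\theta$ is continuously differentiable and

$$\dot\theta=-\frac ca\sin t+r(t),\qquad |r|\le C.$$

It is therefore enough to bound $\int e^{i\theta}dt$. The points within $\delta$ of $0$, $\pi$ or $2\pi$ contribute at most $4\delta$. On the two remaining intervals,

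$$e^{i\theta}=\frac a{c\sin t}\Big(re^{i\theta}+i\frac d{dt}e^{i\theta}\Big).$$

There the function $1/\sin t$ has supremum and total variation $O(1/\delta)$. Integrating the last term by parts bounds the contribution of these intervals by $Ca/(|c|\delta)=C\delta$. ∎

**Lemma A.3.** *If $x_0\notin Z$, then for smooth $f$,*

$$\frac1{2\pi}\int_0^{2\pi}(Y_aJ)(Y_af)(x(t))\,dt=\sum_j(E_jJ)(E_jf)(x_0)+O\Big(\sqrt{a/\beta(x_0)}\Big),$$

$$\int_0^{2\pi}(Y_aJ)(x(t))\,dt=O\Big(\sqrt{a/\beta(x_0)}\Big).$$

*Proof.* We have

$$(Y_aJ)(Y_af)=\sum_{j,l}\Big[\cos\frac{\phi_j-\phi_l}{a^2}-\cos\frac{\phi_j+\phi_l}{a^2}\Big](E_jJ)(E_lf).$$

Freeze the factors $(E_jJ)(E_lf)$ at $x_0$. The error is $O(a)$, which is within the stated bound because $\beta$ is bounded. The difference terms with $j=l$ give the main term.

Any other term vanishes unless $dJ(x_0)\ne0$ and $x_0\in\operatorname{supp}E_j\cap\operatorname{supp}E_l$. In that case $J(x_0)>0$, and by (3.2) its phase satisfies $|X(\phi_j\pm\phi_l)|\ge\beta$ at $x_0$. By Lemma A.2 and (2.2), its integral is at most

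$$C\,|dJ(x_0)|\sqrt{\frac a{J(x_0)\beta(x_0)}}\le C\sqrt{\frac a{\beta(x_0)}}.$$

The second formula follows in the same way, using the phases $\phi_j$. ∎

To prove Lemma 3.2, take $Y=Y_a$, insert the first formula of Lemma A.3 into (A.2), and use (3.1). ∎

## Appendix B. Proof of Theorem 3.4

Suppose that a design with one dither is universal. For each $y\in M$, choose a cost $J_y$ that equals $d(\cdot,y)^2$ near $y$. Let $\hat U_y$ be the corresponding neighborhood from Definition 2.2.

Since $M$ is uncountable, there is $r>0$, smaller than the injectivity radius, such that $B(y,r)\subset\hat U_y$ for infinitely many $y$. By compactness, three distinct such points $y_1,y_2,y_3$ have mutual distances less than $r/2$. Put $B_i=B(y_i,r)$.

Choose disjoint open balls $U_i$ about $y_i$, of radius less than $r/2$. Let $V_i$ correspond to $U_i$ as in Definition 2.2. Choose open balls $W_i$ about $y_i$ with $\overline W_i\subset U_i\cap V_i$. Fix a tuning such that, for each cost $J_{y_i}$, solutions from $V_i$ remain in $U_i$ and solutions from $B_i$ ultimately remain in $W_i$.

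Let $T$ be the period of the dither and $\varphi_s$ the flow of its field. The solution from $x$ at time $0$ is $\varphi_{\sigma(t)}(x)$, where $\sigma$ solves a smooth scalar equation with $\sigma(0)=0$. The period map for $J_{y_i}$ is therefore $x\mapsto\varphi_{s_i(x)}(x)$, with $s_i$ continuous.

A zero of $s_i$ in $B_i\setminus W_i$ would give a periodic solution that keeps returning to a point outside $W_i$. So $s_i$ has no zero in this set. The set is connected because $n\ge2$, so $s_i$ has constant sign on it. Two of the three signs agree. After relabeling, and reversing the parameter of $\varphi$ if necessary, we have $s_i>0$ on $B_i\setminus W_i$ for $i=1,2$. Put $\gamma(s)=\varphi_s(y_2)$.

*Case 1: $\gamma(s)\in U_2$ for all $s\ge0$.* Since $U_2\subset B_1\setminus W_1$, we have $s_1>0$ on $U_2$. At all multiples of $T$, the solution for $J_{y_1}$ starting at $y_2$ therefore lies on $\gamma([0,\infty))\subset U_2$. It does not ultimately remain in $W_1$, which is a contradiction.

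*Case 2: $\gamma$ first leaves $U_2$ at some $\sigma_1>0$.* Let $\sigma_0<\sigma_1$ be the last earlier parameter with $\gamma(\sigma_0)\in\overline W_2$. Then $\gamma(\sigma_0)\in V_2$ and $\gamma([\sigma_0,\sigma_1))\subset U_2\setminus W_2$.

Write the solution for $J_{y_2}$ starting at $\gamma(\sigma_0)$ as $\gamma(\sigma(t))$, with $\sigma(0)=\sigma_0$. It remains in $U_2$, so $\sigma(t)<\sigma_1$ for all $t\ge0$. Since $s_2>0$ on $U_2\setminus W_2$, induction gives $\sigma(jT)\in[\sigma_0,\sigma_1)$ for all $j$. The solution does not ultimately remain in $W_2$, which is again a contradiction. ∎

## Appendix C. Proof of Theorem 3.5

Put $a_1=1/2$ and $\eta_l=a_l^{1/8}$. Choose each $a_{l+1}>0$ so small that

$$\eta_{l+1}\le a_l/2,\qquad \sum_{i\le l}a_i^{-2}\le a_{l+1}^{-1/2}.$$

Then $\sum_{i>l}\eta_i\le a_l$, and $Y=\sum_l\eta_lY_{a_l}$ is continuous. Let $N_l$ be admissible for $Y$ and $a_l$.

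Let $K\subset M\setminus Z$ be compact. Fix $l$, write $a=a_l$ and $\eta=\eta_l$, and consider any solution with $x_0\in K$.

The terms of $Y$ with index below $l$ have total Lipschitz constant $O(a^{-1/2})$. Over one period they therefore vary by $O(a^{1/2})$ along the solution. The terms with index above $l$ have total size $O(a)$. Hence

$$(YJ)(x(t))=c_0+\eta\,(Y_aJ)(x(t))+O(a^{1/2}),$$

where $c_0=O(1)$ does not depend on $t$.

Square this identity and apply both formulas of Lemma A.3. Dropping $c_0^2\geq0$ gives

$$\frac1{2\pi}\int_0^{2\pi}(YJ)^2(x(t))\,dt\ge\eta^2\sum_j(E_jJ)^2(x_0)-Ca^{1/2}.$$

Since $\eta^2=a^{1/4}\le1$, equations (A.2) and (3.1) yield

$$J(x(2\pi))-J(x_0)\le-\pi a^{9/4}|\operatorname{grad}J(x_0)|^2+Ca^{5/2}.$$

Lemma 2.3, whose proof does not use uniqueness of solutions, completes the argument. ∎

## Appendix D. Proof of Lemma 4.1

Put $w=\sum_i\sin(\omega_it)X_i$. Let $P_{a,\epsilon}$ be the solution map, from time $\pi/2$ to time $5\pi/2$, of

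$$\dot x=-\epsilon\,J(\exp_x(aw))\,w.$$

Then $P=P_{a,a}$. The derivatives of the right hand side in $(x,a,\epsilon)$ are bounded independently of the frequencies. By the variational equations, so are those of $P_{a,\epsilon}$. All Taylor remainders below are therefore uniform in the frequencies.

*Step 1: symmetries.* Clearly $P_{a,0}=\mathrm{id}$. For $a=0$ the right hand side is odd in $t$ and $2\pi$-periodic. Thus $x(2\pi-t)$ is a solution that agrees with $x(t)$ at $t=\pi$, and so $x(2\pi)=x(0)$. Every solution is periodic, and $P_{0,\epsilon}=\mathrm{id}$.

Because the frequencies are odd, $w(3\pi-t)=w(t)$ and $w(t+\pi)=-w(t)$. The first identity gives $P_{a,-\epsilon}=P_{a,\epsilon}^{-1}$.

*Step 2: the expansion.* Let $L_r(a)f$ be the coefficient of $\epsilon^r$ in $f\circ P_{a,\epsilon}$. By Step 1, $L_r(0)=0$ for $r\ge1$, and $L_2=\frac12L_1^2$. The first coefficient is the vector field

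$$L_1(a)=-\int_0^{2\pi}J(\exp_x(aw))\,w\,dt.$$

It is odd in $a$, because $w(t+\pi)=-w(t)$. Hence $L_1(a)=aH+a^3H'+O(a^5)$. Here $H=-\pi\sum_i(X_iJ)X_i$, and $H'$ is a combination of the $X_i$ with bounded coefficients.

Write $L_3(a)=aD+O(a^2)$. Setting $\epsilon=a$ gives

$$f\circ P-f=a^2Hf+a^4\big(H'f+\tfrac12H^2f+Df\big)+O(a^5).$$

We have $H'f=O(h_f)$ and $H^2f=O(h_J)$, so it remains to compute $Df$.

*Step 3: the bracket term.* Let $\Phi_t$ be the solution map for $a=0$ from time $\pi/2$ to time $t$. Since $\Phi_{5\pi/2}=\mathrm{id}$, the variation of constants formula [3, Chapter 2] gives

$$\frac\partial{\partial a}\Big|_{a=0}f\circ P_{a,\epsilon}=-\epsilon\int_{\pi/2}^{5\pi/2}\big((wJ)\circ\Phi_t\big)\,\big((\Phi_t^*w)f\big)\,dt.$$

Since $\cos(\omega_i\pi/2)=0$, we have $\partial_\epsilon\Phi_t|_{\epsilon=0}=Jq$, where $q=\sum_i\omega_i^{-1}\cos(\omega_it)X_i$. The two factors in the integral are therefore

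$$wJ+\epsilon\,J\,q(wJ)+O(\epsilon^2),\qquad wf+\epsilon\big(J\,[q,w]f-(wJ)(qf)\big)+O(\epsilon^2).$$

Their zeroth order terms are $O(h_J)$ and $O(h_f)$. Taking the coefficient of $\epsilon^2$ in their product, we find

$$Df=-J^2\int_0^{2\pi}q(wJ)\;[q,w]f\;dt+O(h_J+h_f).$$

Put

$$p_{ij}=\cos(\omega_it)\sin(\omega_jt)=\tfrac12\sin((\omega_j+\omega_i)t)+\tfrac12\sin((\omega_j-\omega_i)t).$$

Then

$$q(wJ)=\sum_{i,j}\frac{p_{ij}}{\omega_i}X_iX_jJ,\qquad[q,w]f=\sum_{i\ne j}\frac{p_{ij}}{\omega_i}[X_i,X_j]f.$$

For $i\ne j$, direct integration over a period gives $\int p_{ij}^2=\pi/2$ and $\int p_{ij}p_{ji}=0$. By nonresonance, $p_{ij}$ is orthogonal to every remaining $p_{i'j'}$. This gives (4.1). ∎

## Appendix E. Proof of Corollary 4.3

For $n=2$, immerse $M$ in $\mathbb R^3$. The gradients of the three coordinates span every tangent space, and $3=\lceil2\sqrt2\,\rceil$.

For $n\ge3$, let $k$ be the least integer with $k(k+1)\ge4n$. Then $k\le n$ and $k\le\lceil2\sqrt n\,\rceil$. We show that a generic $k$-tuple of fields satisfies (4.2).

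Fix a point $x$, local coordinates, and a nonzero covector $\zeta$ at $x$. Consider the 1-jets at $x$ for which $\zeta$ annihilates all $X_i$ and all $[X_i,X_j]$. Sort them by the rank $k-\nu$ of the vectors $X_i(x)$. Requiring these vectors to lie in $\ker\zeta$ and to have this rank is a condition of codimension

$$k+\nu(n-1-k+\nu)\ge k+\nu(\nu-1).$$

Given the vectors, the bracket conditions are the linear equations $\lambda_j(X_i)-\lambda_i(X_j)=0$ in the free covectors $\lambda_j=\zeta\circ DX_j$. After a constant linear change of the fields, $\nu$ of the vectors $X_i(x)$ vanish and the rest are independent. The equations therefore have rank $\binom k2-\binom\nu2$. The total codimension is at least $k+\binom k2\ge2n$.

The line spanned by $\zeta$ ranges over a space of dimension $n-1$. So the jets violating (4.2) form, in each fiber, a semialgebraic set of codimension at least $n+1$. By Thom's jet transversality theorem [8], a generic $k$-tuple avoids this set at every point of $M$. Theorem 4.2 now applies. ∎

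## Appendix F. Proof of Proposition 4.4

Work on an open set where the fields are independent, and let $\mathcal D$ be their span.

Suppose first that $\mathcal D$ is involutive there. Take a cost with minimizer $x^*$ in a foliated chart $U$. A solution that remains in $U$ remains on one plaque. Starting it on a plaque that misses $x^*$ shows that properties 1 and 2 of Definition 2.2 cannot both hold.

Otherwise we may relabel the fields so that $[X_1,X_2](p)\notin\mathcal D_p$ at some point $p$. Choose a cost with $J(p)=0$ and positive definite Hessian at $p$, such that $X_1X_2J(p)\ne0$ and $X_iX_jJ(p)=0$ for all other pairs $i<j$.

Near $p$, the functions $X_iJ$ have independent differentials. Their common zero set $\Sigma$ is a submanifold with $T_p\Sigma\oplus\mathcal D_p=T_pM$. Use local coordinates $(z,y)$, in which a point is reached from $y\in\Sigma$ by the time one flow of $\sum z_iX_i$.

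Let $f$ be a function of $y$ alone near $p$, with $f(p)=0$. Then $X_if=0$ on $\Sigma$, so $h_f\le Ch_J$ near $p$. The covector $df(p)$ can be any covector annihilating $\mathcal D_p$. We choose it so that

$$\big(\omega_1^{-2}-\omega_2^{-2}\big)\,(X_1X_2J)(p)\;([X_1,X_2]f)(p)>0.\tag{F.1}$$

Put $F=f+\Lambda J$, with $\Lambda$ so large that $\sum_i(X_iJ)(X_iF)\ge h_J^2$ near $p$. Apply (4.1) to $F$. Since $dJ(p)=0$, the second sum in (4.1) equals the expression (F.1) at $p$, and so it is positive near $p$. The error $a^4(h_J+h_F)$ is absorbed as in the proof of Theorem 4.2. On a small closed ball $B$ about $p$, independent of $a$, we obtain

$$F\circ P-F\le-c\,a^4J^2+Ca^5,\qquad c>0.$$

Since $F(p)=0$ and $dF(p)\ne0$, every neighborhood $V$ of $p$ contains a point $x_0\in B$ with $F(x_0)<0$. The cost has a positive minimum on the compact set $\{x\in B:F(x)\le F(x_0)\}$. For all small $a$, the function $F$ therefore falls by a fixed amount in each period, as long as the solution starting from $x_0$ at time $\pi/2$ stays in $B$. That solution must leave $B$, so property 1 of Definition 2.2 fails for $U=B$. ∎
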